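\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hi}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\la}{\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of null boundary controllability for a heat equation
with an internal point mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two unit rods are joined by a unit point mass, and one outer end is held at
temperature zero. Hansen and Martinez proved that square integrable initial
data can be steered to zero in any positive time by a Dirichlet or a Neumann
control at the other end. We give a short, self-contained proof, in which one
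explicit series in the derivatives of a bump function solves the moment problem
for either control. No biorthogonal family is used, and the eigenvalues enter
only through their sign.
\end{abstract}

\section{Introduction}

This note concerns heat flow in two rods $\omega_1=(-1,0)$ and $\omega_2=(0,1)$
that meet at a point mass. The temperatures $u$, $v$ of the rods and $z$ of the
mass satisfy
\begin{equation}\label{sys}
\begin{cases}
\dot u=u'', & t>0,\ x\in\omega_1,\\
\dot v=v'', & t>0,\ x\in\omega_2,\\
\dot z=v'(t,0)-u'(t,0), & t>0,\\
u(t,0)=v(t,0)=z(t),\quad u(t,-1)=0, & t>0,
\end{cases}
\end{equation}
where dots and primes stand for derivatives in $t$ and $x$. The right end
carries a Dirichlet control
\begin{equation}\label{dir}
v(t,1)=f(t)
\end{equation}
or a Neumann control
\begin{equation}\label{neu}
v'(t,1)=f(t).
\end{equation}
The state $y=(u,v,z)$ starts from a point $y^0$ of the real Hilbert space
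\[
\hi=L^2(\omega_1)\times L^2(\omega_2)\times\R,
\]
whose product inner product and norm are written $\ip{\cdot}{\cdot}$ and
$\|\cdot\|$.

Hansen and Martinez \cite{HM} proved that both problems are null controllable in
any time with $f\in L^2(0,T)$. For each boundary condition they derive
eigenvalue asymptotics, a spectral gap and a lower bound on the control input
coefficients, and then apply the estimates of Fattorini and Russell \cite{FR}
for biorthogonal families. Ben Amara and Bouzidi \cite{BB} extended this method
to variable coefficients, and Ammari and Bouzidi \cite{AB} to several masses. A
second route, due to Avdonin et al.\ and described in the introduction of
\cite{AB}, goes by transmutation from the exact controllability of a string with
attached masses \cite{AE}. For densities in $L^p$, $p>1$, which excludes point
masses, Martin, Rosier and Rouchon \cite{MRR} obtained null controllability by
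the flatness approach.

We prove the theorem of \cite{HM} in the following form. The smoothness of the
control and the bound on its size are by-products of the argument.

\begin{prop}\label{main}
Let $T>0$ and $y^0\in\hi$, and consider \eqref{sys} with either \eqref{dir} or
\eqref{neu}. There is a control $f\in C^\infty([0,T])$ for which the solution
with $y(0)=y^0$ belongs to $C([0,T];\hi)$ and satisfies $y(T)=0$. Moreover,
\begin{equation}\label{cost}
\max_{0\le t\le T}|f(t)|\le 42\,T^{-1}e^{216/T}\,\|y^0\|.
\end{equation}
\end{prop}

As in \cite{HM}, solutions are understood in the sense of transposition; the
definition is recalled in Section \ref{prelim}.

The idea is to expand each eigenvector in powers of its eigenvalue, starting
from the \emph{controlled} end. The factor in front of this series is exactly
the control input coefficient, so that coefficient never has to be estimated.
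Replacing the powers of the eigenvalue by the derivatives of a positive bump
function then produces the control.

The ingredients have precedents. Controls written as series of derivatives of a
Gevrey function belong to the flatness approach \cite{LMR,MRR}, and
\cite[Proposition 2.8]{MRR}, the closest antecedent of Lemma \ref{expansion},
expands eigenfunctions in powers of the eigenvalue from the uncontrolled end.
The bump function of Lemma \ref{bump}, and the use of a lower bound for its
exponential moments, come from the transmutation method of Ervedoza and Zuazua
\cite{EZ}. The point here is that, once the expansion is made at the controlled
end, these ingredients solve the moment problem directly. The growth and trace
estimates for the eigenpairs and the matching of two series solutions in
\cite{MRR} are then unnecessary, as is the wave equation in \cite{EZ}. No result
of the papers cited above is used in the proof.

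\section{Preliminaries}\label{prelim}

We first fix the standard functional setting. Let $\W$ consist of the triples
$(u,v,z)\in H^1(\omega_1)\times H^1(\omega_2)\times\R$ with $u(-1)=0$ and
$u(0)=v(0)=z$, and also $v(1)=0$ in the Dirichlet case. It is a Hilbert space
for the inner product
\[
a(y,\tilde y)=\int_{\omega_1}u'\tilde u'\,dx+\int_{\omega_2}v'\tilde v'\,dx .
\]
The embedding $\W\subset\hi$ is compact by Rellich's theorem. It is dense, since
$\W$ contains $C_c^\infty(\omega_1)\times C_c^\infty(\omega_2)\times\{0\}$ and
an element with $z=1$. Hence the operator $\A$ associated with the form $-a$ is
self-adjoint and negative, with compact inverse. Integration by parts shows that
\[
\A y=\big(u'',\,v'',\,v'(0)-u'(0)\big),
\]
on the domain of those $y\in\W$ for which $u$ and $v$ are of class $H^2$, with
$v'(1)=0$ in the Neumann case. By the spectral theorem, $\hi$ has an orthonormal
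basis $\{\varphi_k\}$, complete in $\W$ as well, such that
\[
\A\varphi_k=\la_k\varphi_k,\qquad \la_k<0 .
\]
Let $\T_t=e^{t\A}$. For $y\in D(\A)$ put $By=-v'(1)$ in the Dirichlet case and
$By=v(1)$ in the Neumann case. The numbers $b_k=B\varphi_k$ are the control
input coefficients.

For $f\in L^2(0,T)$, the solution by transposition is defined at each time
$\tau\in[0,T]$ by
\begin{equation}\label{transp}
\ip{y(\tau)}{\psi}=\ip{y^0}{\T_\tau\psi}
+\int_0^\tau f(t)\,B\T_{\tau-t}\psi\,dt
\qquad\text{for all }\psi\in\W .
\end{equation}
To see that this makes sense, let $g=(1+x,1+x,1)$ in the Neumann case and half
of this vector in the Dirichlet case. Integration by parts gives
$B\psi=-\ip{g}{\A\psi}$ on $D(\A)$, and Parseval's identity gives
$\int_0^\infty\|\A\T_s\psi\|^2ds=\frac12a(\psi,\psi)$ on $\W$. Thus
\eqref{transp} determines $y(\tau)$ in the dual space $\W'$. If
$f\in C^1([0,T])$ and $f(0)=0$, an integration by parts in $t$ turns
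\eqref{transp} into
\begin{equation}\label{lift}
y(\tau)=\T_\tau y^0+f(\tau)g-\int_0^\tau\dot f(t)\,\T_{\tau-t}g\,dt ,
\end{equation}
so that $y\in C([0,T];\hi)$.

\subsection{Expansion of the eigenvectors}

Set $j=1$ in the Dirichlet case and $j=0$ in the Neumann case. For an entire
function $p$ that is real on $\R$, define
\[
Jp=\Big(p(x)+\tfrac12\big(p'(-x)-p'(x)\big),\ \ p(x),\ \ p(0)\Big)\in\hi ,
\]
the first two entries being restricted to $\omega_1$ and $\omega_2$. For
$n\ge0$ let
\[
p_n(x)=\frac{(1-x)^{2n+j}}{(2n+j)!},\qquad e_n=Jp_n .
\]

\begin{lemma}\label{expansion}
For all $n$ and $k$,
\[
\|e_n\|\le \frac{7\cdot 8^n}{(n!)^2},
\qquad\qquad
\varphi_k=b_k\sum_{n\ge0}\la_k^n\,e_n .
\]
\end{lemma}

\begin{proof}
Let $d=2n+j$. On $[-1,1]$ we have $|p_n|\le 2^d/d!$ and
$|p_n'|\le d\,2^{d-1}/d!$, so each entry of $e_n$ is bounded by $(1+d/2)2^d/d!$.
This is at most $4\cdot8^n/(n!)^2$, because $1+d/2\le2^{n+1}$,
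$2^d\le2\cdot4^n$ and $d!\ge(n!)^2$. As $4\sqrt3<7$, the estimate follows.

Write $\varphi_k=(U,V,Z)$. Then $V''=\la_kV$, and $(V(1),V'(1))$ equals
$(0,-b_k)$ if $j=1$ and $(b_k,0)$ if $j=0$. Hence $V$ extends to the entire
function $V=b_k\sum_n\la_k^np_n$. The function
$V(x)+\frac12\big(V'(-x)-V'(x)\big)$ solves the same differential equation as
$U$. At $x=0$ its value is $V(0)=Z=U(0)$, and its derivative is
\[
V'(0)-V''(0)=V'(0)-\la_kZ=U'(0).
\]
It therefore equals $U$, that is, $\varphi_k=JV$. Now apply $J$ to the power
series of $V$ term by term.
\end{proof}

\subsection{A bump function}

Let
\[
\rho(t)=\exp\Big(-\frac{48}{t}-\frac{48}{T-t}\Big)\quad(0<t<T),
\qquad \rho(0)=\rho(T)=0 .
\]
The following estimate is classical; we include its proof.

\begin{lemma}\label{bump}
The function $\rho$ is smooth on $[0,T]$, all its derivatives vanish at $0$ and
$T$, and $|\rho^{(n)}(t)|\le (n!)^2/16^n$ for all $n\ge0$ and $t\in[0,T]$.
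\end{lemma}

\begin{proof}
By symmetry we may take $0<t\le T/2$. The map $\zeta\mapsto1/\zeta$ sends the
disc $|\zeta-t|\le t/2$ onto the disc with diameter $[2/(3t),2/t]$. So on the
first disc $\operatorname{Re}(1/\zeta)\ge2/(3t)$, while
$\operatorname{Re}(1/(T-\zeta))>0$, and consequently
$|\rho(\zeta)|\le e^{-32/t}$. Cauchy's inequality gives
\[
|\rho^{(n)}(t)|\le n!\,(2/t)^n\,e^{-32/t}.
\]
The right side tends to $0$ with $t$, and it is at most $(n!)^2/16^n$ since
$e^{32/t}\ge(32/t)^n/n!$.
\end{proof}

\section{Proof of the controllability result}\label{proof}

The Dirichlet and Neumann cases are treated together. Taking $\tau=T$ and
$\psi=\varphi_k$ in \eqref{transp}, we see that $y(T)=0$ if and only if $f$
solves the moment problem
\begin{equation}\label{moment}
b_k\int_0^Tf(t)\,e^{-\la_kt}\,dt=-\ip{y^0}{\varphi_k}
\qquad\text{for all }k .
\end{equation}

\begin{proof}[Proof of Proposition \ref{main}]
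Since $\rho\ge0$ and $\la_k<0$,
\[
R_k:=\int_0^T\rho(t)\,e^{-\la_kt}\,dt\ \ge\ \int_{T/3}^{2T/3}\rho(t)\,dt
\ \ge\ \frac T3\,e^{-216/T}.
\]
We may therefore define
\begin{equation}\label{control}
w=\sum_k\frac{\ip{y^0}{\varphi_k}}{R_k}\,\varphi_k\in\hi,
\qquad\qquad
f(t)=-\sum_{n\ge0}\ip{w}{e_n}\,\rho^{(n)}(t),
\end{equation}
with $\|w\|\le3T^{-1}e^{216/T}\|y^0\|$. By Lemmas \ref{expansion} and
\ref{bump}, the $n$-th term of $f$ is bounded by $7\|w\|2^{-n}$. Hence the
series converges uniformly and \eqref{cost} holds. For $i\ge1$, the $i$-th
derivative of that term is bounded by $7\|w\|(n+i)^{2i}2^{-n}$, so $f$ is
smooth. As $f(0)=0$, formula \eqref{lift} shows that $y\in C([0,T];\hi)$.

Integrating by parts $n$ times gives
$\int_0^T\rho^{(n)}(t)e^{-\la_kt}\,dt=\la_k^nR_k$. By Lemma \ref{expansion},
\[
b_k\int_0^Tf(t)\,e^{-\la_kt}\,dt
=-R_k\Big\langle w,\ b_k\sum_{n\ge0}\la_k^ne_n\Big\rangle
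=-R_k\ip{w}{\varphi_k}
=-\ip{y^0}{\varphi_k}.
\]
This is \eqref{moment}, and so $y(T)=0$.
\end{proof}

\begin{rmk}
The argument does not depend on the number or position of the masses. Replace
the mass distribution $dx+\delta_0$ by a finite positive Borel measure $m$ on
$(-1,1)$ with full support and total mass $|m|$. Take $\hi=L^2(m)$, and let $\W$
be the subspace of $H^1(-1,1)$ with the same end conditions as before. The
eigenfunctions now satisfy $\varphi_k''=\la_k\varphi_k\,m$ in the sense of
distributions, and $b_k$ is $-\varphi_k'(1^-)$ or $\varphi_k(1)$. Integrating
twice from $x=1$ gives
\[
\varphi_k=b_kp_0+\la_kK\varphi_k,\qquad
(K\psi)(x)=\int_{(x,1)}(s-x)\,\psi(s)\,dm(s).
\]
The iterate $K^n\psi(x)$ is the integral of
$(s_1-x)(s_2-s_1)\cdots(s_n-s_{n-1})\,\psi(s_n)$ over $x<s_1<\dots<s_n<1$. The
product of the differences is at most $(2/n)^n\le2^n/n!$, and by symmetry this
set has $m^{\otimes n}$-measure at most $|m|^n/n!$. Thus
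$\|K^n\|\le(2|m|)^n/(n!)^2$ on $C([-1,1])$, an estimate familiar from the theory
of strings \cite{KK}, and $\varphi_k=b_k\sum_n\la_k^nK^np_0$. If $48$ is
replaced by $12|m|$ in the definition of $\rho$, the proof of Lemma \ref{bump}
gives $|\rho^{(n)}|\le(n!)^2/(4|m|)^n$. With $e_n=K^np_0$, formula
\eqref{control} again converges uniformly and solves \eqref{moment}.
\end{rmk}

\end{document}
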